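\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\hat{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\title[Exponents of Information Fragility]{The Possible Exponents of Information Fragility Under Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

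\begin{document}

\begin{abstract}
Noise can erase all but an arbitrarily small fraction of the mutual information between a system and an untouched reference. We ask how small the remainder can be. For every finite-dimensional channel that is injective as a linear map, there is a rational exponent $\alpha$ such that initial information $\eps$ always leaves at least $c\,\eps^\alpha$, where $c>0$ depends on the channel but not on the reference. As $\eps\to0$, this bound is attained up to a factor $O(\ln(1/\eps))$. The exponents that occur are exactly $2$ and the rational numbers in $[1,3/2)$, and each occurs with a qutrit input. Every non-unitary channel in a finite-dimensional quantum Markov semigroup has exponent $2$. Channels with fractional exponents keep a fixed fraction of all correlations with a classical reference, so their fragility is visible only to a quantum one.
\end{abstract}

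\maketitle

\section{Introduction}
A channel that is injective as a linear map never turns a correlated state into a product state. One might therefore expect it to keep a fixed fraction of any mutual information. LaRacuente and Smith \cite{LS} showed that this fails even for arbitrarily weak depolarizing or dephasing noise: their states begin with mutual information $\eps$ and end with $O(\eps/\ln(1/\eps))$. They extended the example to noise generated by finite groups and conjectured that such fragility is widespread. Belzig, Gao, Smith and Wu \cite{BGSW} then proved that a non-unitary channel cannot keep a fixed fraction of relative entropy if its output is no larger than its input. Their result extends to other divergences \cite{IWBS} and to expansion coefficients with reference systems \cite{HGNW}. Channels with larger outputs, such as erasure, can be robust. Reverse inequalities with a quantum reference also arise in the study of additive capacities \cite{SW}.

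Here we determine how far fragility can go, for every channel. All systems are finite-dimensional. Let $\Phi$ be a channel from $A$ to $B$, with $d:=\dim A\geq2$. For a density $\rho$ on $R\otimes A$, we write $I[R:A]$ for its mutual information and $I[R:B]$ for that of $(\Id^R\otimes\Phi)(\rho)$. The best possible decay converse for $\Phi$ is the function
\[ F_\Phi(\eps):=\inf\big\{I[R:B] : I[R:A]\geq\eps\big\}, \]
where both $R$ and $\rho$ vary. It is a reverse analog of the nonlinear data processing curves in \cite{CPW}. If $\Phi$ is not injective, then two distinct densities have the same output, and $F_\Phi(\eps)=0$ for small $\eps$. So we consider injective channels.

We always take $B$ to be the support of $\Phi(\id)$. We say that $\Phi$ \emph{preserves singularity} if it maps every singular density on $A$ to a singular density on $B$.

\begin{theorem}[Fragility Exponent]\label{thm:main}
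Let $\Phi$ be an injective channel with $k$ Kraus operators. There are a rational number $\alpha=\alpha(\Phi)$ and constants $c,C>0$ depending only on $\Phi$ such that
\[ I[R:B]\geq c\,I[R:A]^\alpha \]
for every $R$ and $\rho$, while $F_\Phi(\eps)\leq C\eps^\alpha\ln(1/\eps)$ for all small $\eps$. Separable states with a qubit reference achieve the upper bound. Furthermore:
\begin{enumerate}
\item If $\Phi$ does not preserve singularity, then $\alpha=2$, and the logarithm can be dropped.
\item If $\Phi$ preserves singularity, then
\[ 1\leq\alpha\leq\frac{3k-2}{2k-1}<\frac32 . \]
If in addition $d=2$, then $\alpha=1$.
\end{enumerate}
\end{theorem}

In particular, a channel that loses mutual information by an unbounded factor loses it by a power of $\eps$, and no exponent lies in $[3/2,2)$. Theorem \ref{thm:main} is proven in Subsection \ref{sec:gap}. In case (2), the proof identifies $\alpha$ through a finite-dimensional optimization that involves neither entropies nor a reference. Our second result shows that all of the remaining exponents appear. The channels it uses apply a random translation to a particle on a lattice.

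\begin{theorem}\label{thm:spectrum}
Every rational number in $[1,3/2)$ is the exponent of a channel with $d=3$. For each $k\geq2$, some channel with $k$ Kraus operators and $d=k+1$ has exponent $(3k-2)/(2k-1)$.
\end{theorem}

Theorem \ref{thm:spectrum} is proven in Subsection \ref{sec:exact}. For the semigroups of \cite{LS}, we obtain the answer up to constants.

\begin{cor}\label{cor:semigroup}
Let $\Phi$ be an injective, non-unitary channel from a system to itself, such as any non-unitary $\Phi^t=\exp(-t\mathcal L)$ generated by a Lindbladian $\mathcal L$. Then $c\,\eps^2\leq F_\Phi(\eps)\leq C\eps^2$ for small $\eps$, with constants depending on $\Phi$.
\end{cor}

The quadratic case is the one closest to earlier work. Its upper bound adapts the support argument of \cite{BGSW}, and Pinsker's inequality together with continuity of conditional entropy \cite{Winter} already gives the lower bound $c\,\eps^2/\ln^2(1/\eps)$. Our main contributions are case (2) and Theorem \ref{thm:spectrum}. There the support argument is unavailable, and Proposition \ref{prop:classical} shows that neither a pair of input states nor a classical reference reveals any fragility. Section \ref{sec:examples} constructs fragile states, and Section \ref{sec:converse} proves the matching converses.

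\section{Background}
Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $\Phi$ and may change between lines. The same holds for constants implied by $O(\cdot)$ and $\asymp$.

For positive semidefinite operators of any trace, let
\[ D(\rho\|\sigma):=\tr\rho(\ln\rho-\ln\sigma)-\tr\rho+\tr\sigma\geq0 . \]
For Hermitian $X$, the trace of the positive part is $\tr X_+=\max_{0\leq P\leq\id}\tr PX$, which is convex and increasing in $X$. We use Frenkel's integral formula after a change of variables.

\begin{theorem}[Theorem 6 from \cite{Frenkel}]\label{thm:frenkel}
If $\sigma\geq0$ and $\sigma+X\geq0$, then
\[ D(\sigma+X\|\sigma)=\int_0^\infty\frac{\tr(X-u\sigma)_+}{1+u}\,du+\int_0^1\frac{\tr(-X-u\sigma)_+}{1-u}\,du . \]
\end{theorem}

By \cite[Lemma 2.2]{GR}, if $\rho$ and $\sigma=\sum_m\sigma_m\kb mm>0$ are densities, then
\begin{equation}\label{eq:bkm}
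D(\rho\|\sigma)\leq\sum_{m,n}\frac{|\bra m(\rho-\sigma)\ket n|^2}{\Lambda(\sigma_m,\sigma_n)},
\end{equation}
where $\Lambda$ is the logarithmic mean. Since $\tanh u\geq u/(1+u)$ for $u\geq0$,
\begin{equation}\label{eq:logmean}
\Lambda(x,y):=\frac{x-y}{\ln x-\ln y}\geq\frac{x+y}{2+|\ln(x/y)|}.
\end{equation}

We also need two facts from real algebraic geometry \cite{BPR}. The infimum of a non-negative semialgebraic function over a semialgebraic family of sets is semialgebraic in the parameter. A positive semialgebraic function of $\eps\in(0,1]$ is asymptotic to $c\,\eps^\gamma$ as $\eps\to0$, for some $c>0$ and rational $\gamma$.

\subsection{Kraus Operators and Probes}
Let $K_1,\dots,K_k$ be Kraus operators of $\Phi$, and let $\Phi^*$ be its adjoint. Define $J:B\to A\otimes\CC^k$ by $Jz=\sum_lK_l^\dagger z\otimes\ket l$, and let $S$ be the range of $J$. Since $J^\dagger J=\Phi(\id)>0$, we have $\|Jz\|\asymp\|z\|$. Also
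\begin{equation}\label{eq:J}
\bra z\Phi(X)\ket y=\bra{Jz}X\otimes\id\ket{Jy},\qquad \Phi^*(\kb zy)=\tr_{\CC^k}\kb{Jz}{Jy}.
\end{equation}
We call $H$ a \emph{lift} of $X$ if $\Phi^*(H)=X$.

\begin{lemma}\label{lem:product}
The channel $\Phi$ preserves singularity if and only if for every unit $u\in A$ there is a unit $f\in\CC^k$ with $u\otimes f\in S$. In that case, $\kb uu$ has a lift $\kb zz$ with $\|z\|\leq C$.
\end{lemma}
\begin{proof}
A density with $u$ in its kernel is at most $\id-\kb uu$. Hence $\Phi$ preserves singularity exactly when $\Phi(\id-\kb uu)$ is singular for all $u$. By Equation \eqref{eq:J}, a vector $z$ is in the kernel of this operator exactly when $Jz\in u\otimes\CC^k$. If $Jz=u\otimes f$ with $f$ a unit vector, then $\Phi^*(\kb zz)=\kb uu$.
\end{proof}

A \emph{probe} is a tuple $\pi=(\phi,\psi,p,q)$, where $\phi,\psi\in A$ are orthonormal and $0<p\leq q\leq1$. Let $P_\perp:=\id-\kb\phi\phi-\kb\psi\psi$. For operators $H$ on $B$, define
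\[ \|H\|_\pi^2:=\tr\Big[\Phi(\omega)\Big(\frac{HH^\dagger}{p}+\frac{H^\dagger H}{q}\Big)\Big],\qquad \omega:=p\kb\phi\phi+q\kb\psi\psi+P_\perp . \]
If $\Phi(\omega)=\sum_m\tau_m\kb mm$, then $cp\leq\tau_m\leq C$ and $\|H\|_\pi^2=\sum_{m,n}|H_{mn}|^2(\tau_m/p+\tau_n/q)$. We set
\begin{equation}\label{eq:r}
r(\pi):=\max_{H\neq0}\frac{|\bra\phi\Phi^*(H)\ket\psi|^2}{\|H\|_\pi^2}
=\sum_{m,n}\frac{\big|\bra m\Phi(\kb\phi\psi)\ket n\big|^2}{\tau_m/p+\tau_n/q},
\end{equation}
where the equality follows from Cauchy--Schwarz. Finally, for $0<\eps\leq1$ let
\[ r_\Phi(\eps):=\inf\{r(\pi):p\geq\eps\}. \]
For singularity-preserving channels, this will turn out to be the worst-case surviving fraction of $\eps$ nats of mutual information, up to a logarithm.

The sum in Equation \eqref{eq:r} is one of the quadratic forms underlying monotone metrics \cite{LR}. Lifts with controlled second moments are used by Zhu and Wang \cite{ZW} to compare channels, and Hirche \cite{Hirche} uses coherence with a qubit reference to pass from measured to quantum $\chi^2$ divergences. Our lifts depend on the input state, and we track how their norms diverge as that state becomes singular.

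\section{Examples of Polynomial Information Loss}\label{sec:examples}
Let $\be_1,\dots,\be_{d-1}$ be the standard basis of $\ZZ^{d-1}$, and let $A$ be the span of $\ket0,\ket{\be_1},\dots,\ket{\be_{d-1}}$ in $\ell^2(\ZZ^{d-1})$. For a finite, non-empty $V\subset\ZZ^{d-1}$, the \emph{random shift channel} is
\[ \Phi_V(\rho):=\frac1{|V|}\sum_{v\in V}U_v\rho U_v^\dagger,\qquad U_v\ket w:=\ket{w+v}. \]
These channels preserve singularity. Indeed, if $x_1,\dots,x_{d-1}\neq0$, then the output vector $z(w)=\prod_ix_i^{w_i}$ has $Jz\in(1,x_1,\dots,x_{d-1})\otimes\CC^V$. So the condition of Lemma \ref{lem:product} holds for a dense set of $u$, and by compactness for all $u$. Lemma \ref{lem:product} also shows that $\Phi_V^*$ is surjective, so $\Phi_V$ is injective.

\begin{exam}[A Qutrit with Two Shifts]\label{exam:basic}
Let $d=3$ and $V=\{\be_1,\be_2\}$, so that $\dim B=5$. Write $\ket{ij}$ for the site $(i,j)$. For small $\delta>0$, take the probe
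\[ \phi=\sqrt{1-\delta^2}\,\ket{00}+\delta\ket{10},\quad\psi=\ket{01},\quad p=\delta^6,\quad q=\delta^2 . \]
The operator $2\Phi(\omega)$ has three blocks. On the span of $\ket{10}$ and $\ket{20}$, it has the eigenvector $U_{\be_1}\phi$ with eigenvalue $p$. On $\ket{02}$ it equals $q$. On the span of $\ket{01}$ and $\ket{11}$, its determinant is $p+q\delta^2+pq(1-\delta^2)$, so its eigenvalues have orders $\delta^4$ and $1$. This block dominates $q\kb{11}{11}$, so the eigenvector of the small eigenvalue has overlap $O(\delta)$ with $\ket{11}$. Now
\[ 2\Phi(\kb\phi\psi)=\kb{U_{\be_1}\phi}{11}+\kb{U_{\be_2}\phi}{02}. \]
The first term contributes $O(\delta^2+q)$ to Equation \eqref{eq:r}, and the second contributes $O(p/\delta^4)$. Hence $r_\Phi(\delta^6)=O(\delta^2)$. Proposition \ref{prop:witness} below turns this into states whose mutual information falls from order $\delta^6$ to $O(\delta^8\ln(1/\delta))$. By Theorem \ref{thm:main} with $k=2$, the exponent is exactly $4/3$.
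\end{exam}

\subsection{Two Families of Fragile States}
The first family adapts the states in the proof of \cite[Theorem 3.1]{BGSW}.

\begin{prop}\label{prop:quadratic}
If $\Phi$ does not preserve singularity, then $F_\Phi(\eps)\leq C\eps^2$ for small $\eps$, with a classical bit as reference.
\end{prop}
\begin{proof}
Choose a density $\sigma_0$ with $\Phi(\sigma_0)>0$ and a unit vector $\phi\in\ker\sigma_0$. Let a uniform bit $R$ select $\sigma_0$ or $\sigma_1:=(1-\eps)\sigma_0+\eps\kb\phi\phi$. Testing for $\phi$ reveals the bit with probability $\eps/2$, so $I[R:A]\geq(\eps/2)\ln2$. By Equation \eqref{eq:bkm}, $I[R:B]\leq\frac12D(\Phi(\sigma_1)\|\Phi(\sigma_0))\leq C\eps^2$. Rescaling $\eps$ gives the claim.
\end{proof}

In the second family, the bias of a reference qubit is tuned so that two eigenvalues of a product state coincide. We then add coherence between the two eigenvectors.

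\begin{prop}\label{prop:witness}
For every channel $\Phi$ and $0<\eps\leq1/2$,
\[ F_\Phi\Big(\frac{\eps}{2d}\Big)\leq C\eps\,r_\Phi(\eps)\ln(1/\eps). \]
Separable states with a qubit reference suffice.
\end{prop}
\begin{proof}
Fix a probe with $p\geq\eps$, and let
\[ \rho:=\frac{q\kb00+p\kb11}{p+q}\otimes\frac{\omega}{\tr\omega}+\kappa\big(\kb01\otimes\kb\phi\psi+\kb10\otimes\kb\psi\phi\big). \]
The product term has the same eigenvalue
\[ \nu:=\frac{pq}{(p+q)\tr\omega}\geq\frac\eps{2d} \]
on $\ket0\ket\phi$ and $\ket1\ket\psi$. Take $\kappa:=\sqrt{\eps\nu/(2d)}\leq\nu$. Then $\rho$ is a density with the same marginals as the product term, and
\[ I[R:A]=(\nu+\kappa)\ln\Big(1+\frac\kappa\nu\Big)+(\nu-\kappa)\ln\Big(1-\frac\kappa\nu\Big)\geq\frac{\kappa^2}\nu=\frac\eps{2d}. \]
The product of the output marginals has eigenvalues $\nu\tau_m/p$ on $\ket0\ket m$ and $\nu\tau_n/q$ on $\ket1\ket n$. Their ratios lie between $c\eps^2$ and $C\eps^{-2}$. Equations \eqref{eq:bkm}, \eqref{eq:logmean} and \eqref{eq:r} therefore give
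\[ I[R:B]\leq C\,\frac{\kappa^2}\nu\,r(\pi)\ln(1/\eps), \]
and we take the infimum over probes.

The diagonal entries of $\rho$ at $\ket0\ket\psi$ and $\ket1\ket\phi$ have product $\nu^2\geq\kappa^2$. So the two-qubit block of $\rho$ has positive partial transpose and is separable \cite{HHH}. The rest of $\rho$ is a product operator.
\end{proof}

\subsection{Fragility of Random Shifts}\label{sec:shifts}
Given $\phi,\psi$ and $z\in B$, decompose
\[ Jz=\phi\otimes z_\phi+\psi\otimes z_\psi+z_\perp,\qquad z_\perp:=(P_\perp\otimes\id)Jz . \]

\begin{lemma}\label{lem:criterion}
Let $0<h\leq1\leq G$. Suppose that for some orthonormal $\phi,\psi$ and all unit $z,y\in B$,
\[ |\ip{z_\phi}{y_\psi}|\leq C\big(h+\|y_\perp\|+G\|z_\psi\|+G\|z_\perp\|\big). \]
Then $r_\Phi(h^4/G^2)=O(h^2)$.
\end{lemma}
\begin{proof}
Take $q=h^2$ and $p=h^4/G^2$. For eigenvectors $z=\ket m$ and $y=\ket n$ of $\Phi(\omega)$, Equation \eqref{eq:J} gives $\bra m\Phi(\kb\phi\psi)\ket n=\ip{z_\phi}{y_\psi}$ and
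\[ \frac{\tau_m}p\geq c,\qquad\frac{\tau_m}p\geq\frac{G^2}{h^2}\big(\|z_\psi\|^2+\|z_\perp\|^2\big),\qquad\frac{\tau_n}q\geq\frac{\|y_\perp\|^2}{h^2}. \]
So each term of the sum in Equation \eqref{eq:r} is $O(h^2)$.
\end{proof}

\begin{exam}[A Chain of $k$ Shifts]\label{exam:chain}
Let $k\geq2$, $d=k+1$ and $V=\{v_0,\dots,v_{k-1}\}$, where $v_0=0$ and $v_j=v_{j-1}+\be_k-\be_j$. For $0<\delta<1$, take
\[ \phi\propto\ket0+\sum_{j=1}^{k-1}\delta^{k-j}\ket{\be_j},\qquad\psi=\ket{\be_k}. \]
Since $v_{j-1}+\be_k=v_j+\be_j$, every $z\in B$ satisfies
\[ z_\psi(v_{j-1})=\ip{\be_j}\phi\,z_\phi(v_j)+O(\|z_\perp\|)\qquad(1\leq j<k). \]
For unit vectors it follows that
\begin{align*}
|y_\psi(v_j)|&\leq C(\delta^{k-j-1}+\|y_\perp\|)&&(0\leq j<k),\\
|z_\phi(v_j)|&\leq C\delta^{j-k}(\|z_\psi\|+\|z_\perp\|)&&(1\leq j<k),
\end{align*}
where the first bound is trivial for $j=k-1$. Also $|z_\phi(v_j)|\leq C$ for all $j$. Thus Lemma \ref{lem:criterion} applies with $h=\delta^{k-1}$ and $G=1/\delta$, giving $r_\Phi(\eps)\leq C\eps^{(k-1)/(2k-1)}$.
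\end{exam}

To reach all rational exponents, we return to $d=3$. Given a set $\cA$ of integers $a_1>\dots>a_n\geq2$, which we call \emph{slopes}, put $a_j:=0$ for $j>n$ and
\[ w_j:=\sum_{l>j}a_l,\qquad N:=w_0,\qquad V(\cA):=\{(i,j):0\leq j\leq N,\ w_j\leq i\leq N-j\}. \]
Every row $0\leq j\leq N$ is non-empty. Write a positive rational as $\beta=g/a$ with $g$ and $a$ positive even integers, and define $\Phi_\beta:=\Phi_V$ as follows.
\begin{itemize}
\item If $\beta\leq1$, then $V=V(\cA)$, where $\cA$ consists of the positive terms of $a,a-g,a-2g,\dots$.
\item If $\beta>1$, then $V$ is the union of two \emph{pieces}: $V(\{a\})$ and a translate of $V(\{g\})$, placed so that their output sites are disjoint.
\end{itemize}
In the first case we regard $V$ as a single piece.

\begin{prop}\label{prop:staircase}
For $\Phi=\Phi_\beta$, we have $r_\Phi(\eps)\leq C\eps^{1/(2+\beta)}$.
\end{prop}
\begin{proof}
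Take $\phi\propto\ket{00}+\delta\ket{10}$ and $\psi=\ket{01}$ with $0<\delta<1$. Consider one piece $V(\cA)$ and unit vectors $z,y$. Up to factors of order one, the components of $z_\phi$, $z_\psi$ and $z_\perp$ at $(i,j)\in V(\cA)$ are respectively
\[ z(i,j)+\delta z(i+1,j),\qquad z(i,j+1),\qquad z(i+1,j)-\delta z(i,j). \]
Moving along a row, we find
\begin{equation}\label{eq:row}
z(i,j)=\delta^{i-w_j}z(w_j,j)+O(\|z_\perp\|)\qquad(w_j\leq i\leq N+1-j).
\end{equation}
For $(i,j)\in V(\cA)$ we have $i-w_{j+1}\geq a_{j+1}$, so
\[ |y_\psi(i,j)|\leq C(\delta^{a_{j+1}}+\|y_\perp\|). \]
For $j\geq1$, the point $(w_{j-1},j-1)$ lies in $V(\cA)$, so $|z(w_{j-1},j)|\leq C\|z_\psi\|$. Equation \eqref{eq:row} at $i=w_{j-1}$ then bounds $z(w_j,j)$, and hence the whole row:
\[ |z_\phi(i,j)|\leq C\delta^{-a_j}(\|z_\psi\|+\|z_\perp\|)\qquad(j\geq1). \]
Since also $|z_\phi(i,j)|\leq C$, the piece contributes at most
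\[ C\Big(\delta^{a_1}+\|y_\perp\|+\delta^{-\max_j(a_j-a_{j+1})}(\|z_\psi\|+\|z_\perp\|)\Big) \]
to $|\ip{z_\phi}{y_\psi}|$. Every piece of $\Phi_\beta$ has $a_1\geq a$ and $\max_j(a_j-a_{j+1})\leq g$. Lemma \ref{lem:criterion} with $h=\delta^a$ and $G=\delta^{-g}$ gives $r_\Phi(\delta^{4a+2g})\leq C\delta^{2a}$.
\end{proof}

\section{Matching Decay Converse Bounds}\label{sec:converse}
The converse must hold for references of all dimensions and for states far from a product. We proceed in three steps:
\begin{itemize}
\item Bound the loss of mutual information by the norms of lifts of matrix units.
\item For singularity-preserving channels, bound those norms by $1/r(\pi)$.
\item Bound $r(\pi)$ from below using overlaps between product vectors in $S$.
\end{itemize}

\subsection{Converse Bounds from Lifts}
A linear inverse of $\Phi$ need not be positive. To apply one, we replace relative entropy by a symmetrized form of Frenkel's integral, which makes sense for all Hermitian perturbations. For $\sigma\geq0$ and Hermitian $X$, let
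\[ E_\sigma(X,u):=\tr(X-u\sigma)_++\tr(-X-u\sigma)_+,\qquad\Theta_\sigma(X):=\int_0^\infty\frac{E_\sigma(X,u)}{1+u}\,du . \]
The functional $\Theta_\sigma(X)$ is even and convex in $X$, and it decreases when $\sigma$ increases.

\begin{lemma}\label{lem:theta}
Let $\sigma,\tau\geq0$, and let $X,X_i,Y$ be Hermitian.
\begin{enumerate}
\item If $\sigma+X\geq0$, then $\Theta_\sigma(X)\leq D(\sigma+X\|\sigma)\leq6\,\Theta_\sigma(X)$.
\item $\Theta_\sigma(X_1+\dots+X_n)\leq n\sum_i\Theta_\sigma(X_i)$.
\item If $M_1,M_2$ are contractions with $M_1\tau M_1^\dagger+M_2\tau M_2^\dagger\leq b\sigma$ for some $b>0$, then for every $h\in\CC$,
\[ \Theta_\sigma\big(hM_1YM_2^\dagger+\bar hM_2YM_1^\dagger\big)\leq4\big(|h|+b|h|^2\big)\Theta_\tau(Y). \]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $e(u):=\tr(-X-u\sigma)_+$ vanishes for $u\geq1$, so Theorem \ref{thm:frenkel} gives the first inequality. Since $e$ is convex and $e(1)=0$, the ratio $e(u)/(1-u)$ is non-increasing on $[0,1)$. The second inequality follows from
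\[ \int_0^1\frac{e(u)}{1-u}\,du\leq2\int_0^{1/2}\frac{e(u)}{1-u}\,du\leq6\int_0^{1/2}\frac{e(u)}{1+u}\,du . \]

(2) Substituting $u=nv$ gives
\[ \Theta_\sigma(nX)=n^2\int_0^\infty\frac{E_\sigma(X,v)}{1+nv}\,dv\leq n^2\Theta_\sigma(X). \]
Now apply convexity to the average of the $nX_i$.

(3) Absorbing a phase into $M_1$, we may assume $h>0$. The operator in question is
\[ Z=\frac h2\Big((M_1+M_2)Y(M_1+M_2)^\dagger-(M_1-M_2)Y(M_1-M_2)^\dagger\Big). \]
For $v>0$, let $W:=(Y-v\tau)_++(-Y-v\tau)_+$. Then $\pm Y\leq v\tau+W$, so
\[ \pm Z\leq h\sum_{i=1,2}M_i(v\tau+W)M_i^\dagger\leq hbv\,\sigma+h\sum_{i=1,2}M_iWM_i^\dagger . \]
Hence $E_\sigma(Z,hbv)\leq4h\tr W=4hE_\tau(Y,v)$. Substitute $u=hbv$ in $\Theta_\sigma(Z)$ and use $hb/(1+hbv)\leq(1+hb)/(1+v)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\rho$ be a density on $R\otimes A$ with $I[R:A]>0$. Put
\[ \lambda:=\frac{I[R:A]}{24d}\leq1,\qquad\sigma:=\rho^A+\lambda\id=\sum_i\sigma_i\kb ii,\qquad\sigma_1\leq\dots\leq\sigma_d . \]
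Suppose that for every $j\leq i$, the matrix unit $\kb ji$ has a lift $H$ with
\begin{equation}\label{eq:cost}
\|H\|+\tr\Big[\Phi(\sigma)\Big(\frac{HH^\dagger}{\sigma_j}+\frac{H^\dagger H}{\sigma_i}\Big)\Big]\leq\Gamma .
\end{equation}
Then $I[R:A]\leq C\,\Gamma\,I[R:B]$.
\end{lemma}
\begin{proof}
Let $X:=\rho-\rho^R\otimes\rho^A$ and $Y:=(\Id^R\otimes\Phi)(X)$. Write $\Theta$ for $\Theta_{\rho^R\otimes\sigma}$. By parts (1) and (2) of Lemma \ref{lem:theta},
\begin{align*}
I[R:A]&\leq I[R:A]+D(\rho^A\|\sigma)=D(\rho\|\rho^R\otimes\sigma)\\
&\leq6\,\Theta(X-\lambda\rho^R\otimes\id)\leq12\,\Theta(X)+12\,\Theta(\lambda\rho^R\otimes\id).
\end{align*}
Since $\sigma\geq\lambda\id$, the integrand of $\Theta(\lambda\rho^R\otimes\id)$ vanishes for $u\geq1$, and it is at most $\lambda d$ elsewhere. Our choice of $\lambda$ gives
\begin{equation}\label{eq:in}
I[R:A]\leq24\,\Theta(X).
\end{equation}
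At the output, $\tau:=\rho^R\otimes\Phi(\sigma)\geq\rho^R\otimes\Phi(\rho^A)$, so Lemma \ref{lem:theta}(1) gives
\begin{equation}\label{eq:out}
\Theta_\tau(Y)\leq I[R:B].
\end{equation}

Write $X=\sum_{j,i}X_{ji}\otimes\kb ji$, and diagonalize $\Phi(\sigma)=\sum_m\nu_m\kb mm$. If $H$ lifts $\kb ji$, then $X_{ji}=\tr_B[Y(\id\otimes H^\dagger)]$. Therefore
\[ X_{ji}\otimes\kb ji=\sum_{m,n}\overline{H_{mn}}\,(\id\otimes\kb jm)\,Y\,(\id\otimes\kb in)^\dagger . \]
Each summand plus its adjoint has the form in Lemma \ref{lem:theta}(3), with $b=b_{mn}:=\nu_m/\sigma_j+\nu_n/\sigma_i$. The trace in Equation \eqref{eq:cost} equals $\sum_{m,n}b_{mn}|H_{mn}|^2$. Thus $X$ is a sum of at most $d^2(\dim B)^2$ Hermitian terms, halved when $j=i$, each of which has $\Theta\leq4\Gamma\,\Theta_\tau(Y)$. The number of terms does not depend on $R$. Lemma \ref{lem:theta}(2) gives $\Theta(X)\leq C\,\Gamma\,\Theta_\tau(Y)$, which we combine with Equations \eqref{eq:in} and \eqref{eq:out}.
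\end{proof}

\begin{cor}\label{cor:square}
If $\Phi$ is injective, then $I[R:B]\geq c\,I[R:A]^2$ for all $R$ and $\rho$.
\end{cor}
\begin{proof}
Since $\Phi^*$ is surjective, all matrix units in all bases have lifts of norm at most $C$. Since $\lambda\id\leq\sigma\leq2\cdot\id$, Lemma \ref{lem:transfer} applies with $\Gamma=C/\lambda$.
\end{proof}

\subsection{Singularity-Preserving Channels and the Gap}\label{sec:gap}
Until the proof of Theorem \ref{thm:main}, assume that $\Phi$ preserves singularity.

\begin{lemma}\label{lem:onesided}
For all unit $u,v\in A$, the operator $\kb uv$ has a lift $H$ such that for every probe,
\[ \|H\|_\pi^2\leq C\Big(\frac{\bra u\omega\ket u}p+\frac{\|\omega\|}q\Big). \]
\end{lemma}
\begin{proof}
Let $\Pi$ project onto $S^\perp$. The map $f\mapsto\Pi(u\otimes f)$ is a matrix with $k$ columns whose entries are linear in $u$. By Lemma \ref{lem:product}, its $k\times k$ minors vanish identically. It therefore has a kernel over the field of rational functions of $u$. Clearing denominators gives a polynomial map $f(u)$, not identically zero, with $u\otimes f(u)\in S$ for all $u$. Let $E_0\subseteq\CC^k$ be the span of its values.

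For a unit $f_0\in E_0$, consider $T_{f_0}:=(\id\otimes\bra{f_0})J:B\to A$. Its range contains $\ip{f_0}{f(u)}\,u$ for all $u$. The polynomial $\ip{f_0}{f(u)}$ is not identically zero, so the range is a dense subspace and hence all of $A$. By compactness of the unit sphere of $E_0$, the maps $T_{f_0}$ have right inverses of norm at most $C$.

Every unit $u$ is a limit of unit vectors at which $f$ does not vanish. So there are a unit $f_0\in E_0$ and a $z\in B$ with $Jz=u\otimes f_0$. Choose $y$ with $T_{f_0}y=v$ and $\|y\|\leq C$. By Equation \eqref{eq:J}, $H=\kb zy$ lifts $\kb uv$, and
\[ \bra z\Phi(\omega)\ket z=\bra u\omega\ket u,\qquad\bra y\Phi(\omega)\ket y\leq C\|\omega\| . \qedhere \]
\end{proof}

\begin{lemma}\label{lem:lift}
For every probe, $0<r(\pi)\leq1/2$, and $\kb\phi\psi$ has a lift $H$ with $\|H\|_\pi^2\leq C/r(\pi)$.
\end{lemma}
\begin{proof}
Extend $\ket1=\phi$ and $\ket2=\psi$ to an eigenbasis of $\omega$, with eigenvalues $\omega_j$. We first claim that every $\kb ji$ with $(j,i)\neq(1,2)$ has a lift satisfying
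\begin{equation}\label{eq:ideal}
\|H^{ji}\|_\pi^2\leq C(\omega_j/p+\omega_i/q).
\end{equation}
If $i\geq3$ or $j\geq3$, this follows from Lemma \ref{lem:onesided} and $p\leq q$. The lift of $\kb uu$ in Lemma \ref{lem:product} has $\|H\|_\pi^2\leq C\bra u\omega\ket u/p$, which covers $(1,1)$ and $(2,2)$. By polarization, $\kb21$ is a bounded linear combination of four such $\kb uu$ with $\bra u\omega\ket u\leq q$. This covers $(2,1)$.

For any $H_0$ with $\Phi^*(H_0)=\sum_{j,i}x_{ji}\kb ji$, the Schwarz inequality for the unital, completely positive map $\Phi^*$ gives
\begin{equation}\label{eq:schwarz}
\sum_{j,i}|x_{ji}|^2(\omega_j/p+\omega_i/q)\leq\|H_0\|_\pi^2 .
\end{equation}
The term $(1,2)$ shows that $r(\pi)\leq1/2$, and $r(\pi)>0$ because $\Phi^*$ is surjective. Let $H_0$ be a maximizer in Equation \eqref{eq:r}, scaled so that $x_{12}=1$. Then $\|H_0\|_\pi^2=1/r(\pi)$, and
\[ H:=H_0-\sum_{(j,i)\neq(1,2)}x_{ji}H^{ji} \]
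lifts $\kb\phi\psi$. Equations \eqref{eq:ideal} and \eqref{eq:schwarz} give $\|H\|_\pi\leq C\|H_0\|_\pi$.
\end{proof}

\begin{theorem}\label{thm:converse}
If $\Phi$ preserves singularity, then for all $R$ and all $\rho$ with $I[R:A]>0$,
\[ I[R:B]\geq c\;r_\Phi\Big(\frac{I[R:A]}{48d}\Big)\,I[R:A]. \]
\end{theorem}
\begin{proof}
We may assume that the right side is positive, and we check Equation \eqref{eq:cost} with $\Gamma=C/r_\Phi(\lambda/2)$. For $j=i$, the lift in Lemma \ref{lem:product} makes its left side $O(1)$. For $j<i$, apply Lemma \ref{lem:lift} to the probe $(\ket j,\ket i,\sigma_j/2,\sigma_i/2)$, which has $p\geq\lambda/2$. Since $\sigma\leq2\omega$, the trace in Equation \eqref{eq:cost} is at most $\|H\|_\pi^2\leq C/r(\pi)$. Since $\tau_m\geq cp$ and $r(\pi)\leq1/2$, also $\|H\|\leq C\|H\|_\pi\leq C/r(\pi)$.
\end{proof}

The gap in the exponents comes from two competing estimates. To make $r(\pi)$ small, both $q$ and $p/q$ must be small.

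\begin{lemma}\label{lem:overlap}
Let $\pi$ be a probe, and put $s:=\sqrt{p/q}$.
\begin{enumerate}
\item $r(\pi)\geq c\,q/\|\omega\|\geq c\,q$.
\item Let $t,t'\in\CC$ have modulus at most $1$. If $f,f'$ are unit vectors such that $(\phi+t\psi)\otimes f$ and $(\phi+t'\psi)\otimes f'$ lie in $S$, then
\[ r(\pi)\geq c\,|\ip{f'}f|^2\,\frac{s^2|t'|^2}{s^2+|t|^2}. \]
\item $r(\pi)\geq c\,(p/q)^{1-1/k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), insert the lift of $\kb\phi\psi$ from Lemma \ref{lem:onesided} into Equation \eqref{eq:r}.

For (2), let $Jz$ and $Jz'$ be the two product vectors, and insert $H=\kb z{z'}$. Then $|\bra\phi\Phi^*(H)\ket\psi|=|t'\ip{f'}f|$, while
\[ \|H\|_\pi^2=\|z'\|^2\,\frac{p+q|t|^2}p+\|z\|^2\,\frac{p+q|t'|^2}q\leq C\Big(1+\frac{|t|^2}{s^2}\Big). \]

For (3), let $t_j:=s^{1-j/k}$ for $0\leq j\leq k$, and choose unit vectors $f_j\in\CC^k$ with $(\phi+t_j\psi)\otimes f_j\in S$. The Gram matrix of these $k+1$ vectors is singular, so it is not strictly diagonally dominant. Hence $|\ip{f_l}{f_j}|\geq1/k$ for some $j<l$. Part (2) with $t=t_j\geq s$ and $t'=t_l$ gives $r(\pi)\geq c\,s^{2-2/k}$.
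\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Phi$ does not preserve singularity, combine Proposition \ref{prop:quadratic} with Corollary \ref{cor:square}.

Otherwise, parts (1) and (3) of Lemma \ref{lem:overlap} give
\[ r(\pi)^{2k-1}=r(\pi)^{k-1}\,r(\pi)^k\geq c\,q^{k-1}(p/q)^{k-1}=c\,p^{k-1}. \]
Therefore $c\,\eps^{(k-1)/(2k-1)}\leq r_\Phi(\eps)\leq1/2$. By Equation \eqref{eq:r}, $r(\pi)$ is the quadratic form of the inverse of $H\mapsto\Phi(\omega)H/p+H\Phi(\omega)/q$, evaluated at $\Phi(\kb\phi\psi)$. It is thus a rational function of the real coordinates of $\pi$, and $r_\Phi$ is semialgebraic. Since $r_\Phi$ is also non-decreasing, there is a rational $\gamma$ with
\begin{equation}\label{eq:gamma}
r_\Phi(\eps)\asymp\eps^\gamma\ \text{ on }(0,1],\qquad0\leq\gamma\leq\frac{k-1}{2k-1}.
\end{equation}
Theorem \ref{thm:converse} and Proposition \ref{prop:witness} give the two bounds with $\alpha=1+\gamma$. If $d=2$, then $\|\omega\|=q$, and Lemma \ref{lem:overlap}(1) shows that $\gamma=0$.
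\end{proof}

This proof also gives an exact criterion for robustness. A channel satisfies $I[R:B]\geq c\,I[R:A]$ for all $R$ and $\rho$ if and only if it preserves singularity and $\inf_\pi r(\pi)>0$.

\begin{proof}[Proof of Corollary \ref{cor:semigroup}]
The map $\Phi$ is a linear bijection, so $\Phi(\id)$ has full support. If $\Phi$ preserved singularity, then by Lemma \ref{lem:product} the inverse of $\Phi^*$ would be positive. A unital order automorphism of a matrix algebra is a unitary conjugation, possibly composed with transposition \cite{Kadison}. Complete positivity excludes transposition, so $\Phi$ would be unitary. Hence case (1) of Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Exact Exponents of Random Shifts}\label{sec:exact}
For $\Phi_\beta$, the vectors $f$ in Lemma \ref{lem:overlap}(2) can be taken to have monomial entries. As in the usual Newton polygon argument, we follow which monomial is largest as $|t|$ ranges between $s$ and $1$.

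\begin{prop}\label{prop:exact}
For every positive rational $\beta$, we have $\alpha(\Phi_\beta)=1+1/(2+\beta)$.
\end{prop}
\begin{proof}
Let $\gamma$ be as in Equation \eqref{eq:gamma}. Proposition \ref{prop:staircase} gives $\gamma\geq1/(2+\beta)>0$, and we prove the reverse inequality.

Choose a sequence $\eps\to0$ and probes with $p\geq\eps$ and $r(\pi)\leq C\eps^\gamma$. For a bounded sequence $x$, write $\val x:=\lim\ln|x|/\ln\eps\in[0,\infty]$. Pass to a subsequence on which this limit exists for $q$, for $s=\sqrt{p/q}$, and for all coordinates of $\phi$ and $\psi$. Let $L:=\val s$. Parts (1) and (3) of Lemma \ref{lem:overlap} give $\val q\geq\gamma$ and $L>0$. Since $s^2q\geq\eps$, we get $2L+\gamma\leq1$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
L-\gamma/2\geq\beta\gamma/2 .
\end{equation}

\smallskip\noindent\textbf{Overlaps.} Write $\phi+t\psi=(x_0(t),x_1(t),x_2(t))$ in the basis $\ket{00},\ket{10},\ket{01}$. Fix a piece $V(\cA)$. Take the vector $z(i,j)=x_0^{N+1-i-j}x_1^ix_2^j$ on the output sites of this piece, extended by zero. It shows that $(\phi+t\psi)\otimes f(t)\in S$, where
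\[ f(t):=\big(x_0(t)^{N-i-j}x_1(t)^ix_2(t)^j\big)_{(i,j)\in V(\cA)} . \]
Let $|t|=\eps^T$ and $|t'|=\eps^{T'}$ with $0<T'\leq T\leq L$. If the normalizations of $f(t)$ and $f(t')$ have overlap of modulus $\eps^{o(1)}$, then Lemma \ref{lem:overlap}(2) gives $\gamma\leq2L+2T'-2T$, that is,
\begin{equation}\label{eq:span}
|T-T'|\leq L-\gamma/2 .
\end{equation}

Let $\xi_0:=\val x_1(0)$ and $\eta_0:=\val x_2(0)$. Suppose one of them is zero. Since $(N,0)$ and $(0,N)$ lie in $V(\cA)$, we then have $\|f(0)\|=\eps^{o(1)}$, while $\|f(t)-f(0)\|\leq C|t|$. So Equation \eqref{eq:span} holds for all $T,T'\in(0,L]$, which contradicts $\gamma>0$. Hence $\xi_0,\eta_0>0$ and $|x_0(0)|\to1$. Let $\xi_1,\eta_1$ be the valuations of the last two coordinates of $\psi$. Since $\psi\perp\phi$, we have $\min(\xi_1,\eta_1)=0$.

For each $T\in(0,L]$, consider the three values of $t$ given by $\eps^T$ times a cube root of unity. For $l=1,2$, at most one of them has $|\phi_l+t\psi_l|<|t\psi_l|/2$. So one of them has $|x_l(t)|\asymp\max(|\phi_l|,|t\psi_l|)$ for both $l$. With this choice of $t$, we have $\val x_0(t)=0$ and
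\[ \val x_1(t)=\xi(T):=\min(\xi_0,\xi_1+T),\qquad\val x_2(t)=\eta(T):=\min(\eta_0,\eta_1+T). \]
Both are positive and at least one is finite. Let $\mu(T):=\eta(T)/\xi(T)\in[0,\infty]$, and call the components of $[0,\infty]\setminus\cA$ \emph{cells}.

The entry $(i,j)$ of $f(t)$ has valuation $i\xi+j\eta$. Within row $j$, this is smallest at $i=w_j$, and the row minimum changes by $\eta-a_j\xi$ from row $j-1$ to row $j$. Thus each cell has one entry whose valuation is strictly smallest when $\mu$ is in the cell, and smallest when $\mu$ is in its closure. This includes $\mu=\infty$ and $\mu=0$, where the entries are $(N,0)$ and $(0,n)$. Inside the cell, the other entries of the normalized vector vanish as a positive power of $\eps$. On the closure, the distinguished entry has modulus $\eps^{o(1)}$. We conclude:
\begin{itemize}
\item[$(*)$] Equation \eqref{eq:span} holds for $T,T'\in(0,L]$ whenever one of $\mu(T),\mu(T')$ lies in a cell and the other lies in the closure of that cell.
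\end{itemize}

\smallskip\noindent\textbf{Crossing times.} Say that a slope $b\geq2$ is \emph{crossed} if $\mu$ takes values on both sides of $b$ on $(0,L]$. In that case, let $T_b<L$ be the first time at which $\mu=b$. There are two cases.
\begin{itemize}
\item If $\eta_1=0$, then $\max(\mu,1)=\max\big(\min(\eta_0,T)/\xi_0,1\big)$. So $\mu$ starts in the lowest cell and crosses slopes in increasing order, at times $T_b=b\xi_0$.
\item If $\eta_1>0$, then $\xi_1=0$. For $T\leq\xi_0$ we have $\mu=\min(\eta_0/T,1+\eta_1/T)$, which decreases strictly from $\infty$ or is identically $\infty$. Afterwards $\mu$ is non-decreasing. So $\mu$ starts in the highest cell and crosses slopes in decreasing order, at times $T_b=\min\big(\eta_0/b,\eta_1/(b-1)\big)<\xi_0$. Here $bT_b$ is non-increasing in $b$.
\end{itemize}
In both cases, any two crossed slopes $b<b'$ satisfy
\begin{equation}\label{eq:ratio}
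\frac{\max(T_b,T_{b'})}{\min(T_b,T_{b'})}\geq\frac{b'}b .
\end{equation}

List the crossing times of the slopes in $\cA$ as $\theta_1<\dots<\theta_m$, and put $\theta_0:=0$. The value $\mu(L)$ lies in the closure of a cell that $\mu$ occupies just after some $\theta_l$. Applying $(*)$ to $L$ and to times decreasing to $\theta_l$ gives $\theta_l\geq\gamma/2$. In particular, $m\geq1$. Also $\mu$ stays in one cell on $(\theta_{m-1},\theta_m)$, where $(*)$ applies again. Thus
\begin{equation}\label{eq:times}
\theta_m\geq\gamma/2,\qquad\theta_m-\theta_{m-1}\leq L-\gamma/2 .
\end{equation}

\smallskip\noindent\textbf{Combining the estimates.} Suppose $\beta\leq1$. If $m\geq2$, then the last two crossed slopes are $b-g$ and $b$ for some $b\leq a$. Equation \eqref{eq:ratio} gives $\theta_{m-1}/\theta_m\leq1-g/b\leq1-\beta$. The bound $\theta_{m-1}/\theta_m\leq1-\beta$ also holds if $m=1$. Equation \eqref{eq:times} now yields $L-\gamma/2\geq\beta\theta_m\geq\beta\gamma/2$.

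Suppose $\beta>1$. The function $\mu$ is the same for both pieces. Applying Equation \eqref{eq:times} to each piece shows that $a$ and $g$ are both crossed, and that $T_a$ and $T_g$ lie in $[\gamma/2,L-\gamma/2]$. By Equation \eqref{eq:ratio}, the larger is at least $\beta$ times the smaller. So Equation \eqref{eq:goal} holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
The identity channel has exponent $1$. As $\beta$ ranges over the positive rationals, the exponents in Proposition \ref{prop:exact} range over all rationals in $(1,3/2)$. For the channel of Example \ref{exam:chain}, the bound proven there and Equation \eqref{eq:gamma} give $\gamma=(k-1)/(2k-1)$.
\end{proof}

\subsection{Classical References}
The fractional exponents disappear when $R$ is classical.

\begin{prop}\label{prop:classical}
If $\Phi$ preserves singularity, then $D(\Phi(\rho)\|\Phi(\sigma))\geq c\,D(\rho\|\sigma)$ for all densities $\rho,\sigma$ on $A$. Hence $I[R:B]\geq c\,I[R:A]$ whenever $R$ is classical.
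\end{prop}
\begin{proof}
Let $X$ be Hermitian. By Lemma \ref{lem:product}, the projection onto its positive eigenspaces has a lift $Q$ with $0\leq Q\leq C\id$. So $\tr X_+=\tr Q\Phi(X)\leq C\tr\Phi(X)_+$, and Theorem \ref{thm:frenkel} gives the first claim. For classical $R$, the mutual information is the average relative entropy between the conditional states and their mean.
\end{proof}

Each $\Phi_\beta$, as well as the channel of Example \ref{exam:basic}, therefore has a positive relative entropy expansion coefficient, although its expansion coefficient with product reference \cite[Definition 3]{HGNW} is zero.

For $\alpha=1$ and $\alpha=2$, we have determined $F_\Phi$ near zero up to constants, with data processing supplying the upper bound when $\alpha=1$. For $1<\alpha<3/2$, our two bounds differ by the factor $\ln(1/\eps)$, which enters through Equation \eqref{eq:logmean}. We do not know for which channels this factor is needed.

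\begin{thebibliography}{99}
\bibitem{LS} N. LaRacuente and G. Smith. Information fragility or robustness under quantum channels. arXiv:2312.17450, 2023.
\bibitem{BGSW} P. Belzig, L. Gao, G. Smith, and P. Wu. Reverse-type data processing inequality. arXiv:2411.19890, 2024.
\bibitem{IWBS} S. Iyer, P. Wu, P. Belzig, and G. Smith. Quantum $f$-divergences and their local behaviour: an analysis via relative expansion coefficients. arXiv:2510.06183, 2025.
\bibitem{HGNW} C. Hirche, I. George, T. Nuradha, and M. M. Wilde. Conditional contraction coefficients and their applications to quantum networks. arXiv:2608.27171, 2026.
\bibitem{SW} G. Smith and P. Wu. Additivity of quantum capacities in simple non-degradable quantum channels. arXiv:2409.03927, 2024.
\bibitem{CPW} F. P. Calmon, Y. Polyanskiy, and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. arXiv:1512.06429, 2015.
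\bibitem{Winter} A. Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.}, 347:291--313, 2016.
\bibitem{Frenkel} P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum}, 7:1102, 2023.
\bibitem{GR} L. Gao and C. Rouz\'e. Complete entropic inequalities for quantum Markov chains. \emph{Arch. Ration. Mech. Anal.}, 245:183--238, 2022.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{LR} A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.}, 40:5702--5724, 1999.
\bibitem{ZW} C. Zhu and X. Wang. Quantum incapacity from observable shadows. arXiv:2607.24693, 2026.
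\bibitem{Hirche} C. Hirche. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706, 2026.
\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki. Separability of mixed states: necessary and sufficient conditions. \emph{Phys. Lett. A}, 223:1--8, 1996.
\bibitem{Kadison} R. V. Kadison. A generalized Schwarz inequality and algebraic invariants for operator algebras. \emph{Ann. of Math.}, 56:494--503, 1952.
\end{thebibliography}

\end{document}
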